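# The Value of a Resampling Schedule in Nonconvex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stochastic gradient method can spend each gradient evaluation on a new sample or on one it has seen before. We determine what any such schedule is worth for finding stationary points of a smooth nonconvex expected risk. The answer is a combinatorial quantity, the *range* of the schedule, which depends on how soon samples return. No method can make more progress than the range permits. A single aggregated gradient method, which does not know the schedule in advance, matches this bound up to logarithmic factors whenever each sample is used polylogarithmically often. We compute the range of several replay schemes. For a sum of $n$ functions with one gradient per visit, we show that sampling with replacement allows the near-optimal complexity $\tilde O(n+\sqrt n\,\epsilon^{-2})$, whereas every method that reads the data in epochs, cyclic or reshuffled, needs $\tilde\Omega(n^{2/3}\epsilon^{-2})$ evaluations for small $\epsilon$.

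## 1 Introduction

The stochastic gradient (SG) method reads each sample once, while SAG [13] and SAGA [7] keep returning to a fixed training set. The Evolving Gradient Resampling (EGR) framework of Byrd, Nocedal, Oztoprak and Solntsev [4] lies in between: iteration $k$ adds $u_k$ new samples and re-evaluates $s_k$ old ones. Its authors ask how the two should be balanced, and their experiments leave the question undecided.

We study this question for the problem

$$\min_{x\in\mathbb R^d}F(x)=\mathbb E[f(x;\xi)].\tag{1.1}$$

If $F$ is strongly convex, worst-case rates cannot settle it, because a method without resampling is already optimal [10]. We therefore let $F$ be nonconvex and seek a point with $\|\nabla F(x)\|\le\epsilon$. Given the initial gap $\Delta$, the smoothness constant $L$ and the gradient variance $\sigma^2$, set

$$K=\Delta L/\epsilon^2,\qquad B=\sigma^2/\epsilon^2\ge1 .$$

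The SG method needs $O(KB)$ gradient evaluations [9]. Methods that evaluate samples twice in immediate succession need $O(B+K\sqrt B)$ [8, 16], and this is optimal when samples can be reused at will [1]; see also [6]. These results do not give the complexity when the order of the samples is prescribed, as it is in EGR, in a replay buffer, or in a shuffled pass through a data set.

We assign to every schedule a number $D$, its range, and prove the following.

- If $K$ exceeds $D$ by a polylogarithmic factor, every method fails (Theorem 8). If $D$ exceeds $M(K+\sqrt B)$ by such a factor, where $M$ bounds the number of uses of a sample, then Algorithm 1 succeeds (Theorem 4).
- Uniform resampling from an ever-growing table, as in EGR, has complexity $\tilde\Theta(\min\{K^2,KB\})$ for $K\ge\sqrt B$. Restricting the table to the latest $B$ samples gives the optimal $\tilde\Theta(K\sqrt B)$ (Corollary 10).
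- For finite sums, the information collected by SAGA suffices for complexity $\tilde O(n+\sqrt nK)$ (Theorem 11). The best previous bound we know with this information is $O(n+n^{2/3}K)$ [15]. If the data are read in epochs, the exponent $2/3$ cannot be improved (Theorem 12).

Section 2 presents the algorithm, section 3 analyzes it, and section 4 proves the lower bound. Particular schedules are treated in section 5, and section 6 discusses the limits of the results.

**Notation and Definitions.** A *schedule* is a sequence of labels $i_1,\dots,i_T$, chosen independently of the i.i.d. samples $\xi_1,\xi_2,\dots$. At time $t$ a *method* picks a point, using earlier replies and its own randomness, and receives the gradient of $f(\cdot\,;\xi_{i_t})$ there. After $T$ replies it outputs a point. The *previous use* of $t$ is the last earlier time with the same label. The letters $c,C$ denote positive absolute constants that may change from line to line. A tilde hides polylogarithmic factors.

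## 2 The Multiscale Resampling Method

Suppose a sample was evaluated at an earlier iterate $x_p$, where an estimate $y_p$ of $\nabla F(x_p)$ is available. When the sample returns, the vector

$$\nabla f(x_k;\xi)-\nabla f(x_p;\xi)+y_p$$

estimates $\nabla F(x_k)$, with new variance at most $L^2\|x_k-x_p\|^2$. The method averages such vectors with inverse-variance weights and takes a step once the total weight is large enough.

Two precautions are needed. To limit the accumulation of inherited errors, each iterate has a level and borrows only from higher levels. To avoid bias, each sample influences the iteration only once, at a randomly marked use.

Let $J=\lceil\log_4B\rceil$. The level $\nu(k)$ is the largest $j\le J$ such that $2^j$ divides $k$. Write $k[j]=2^j\lfloor k/2^j\rfloor$.

**Algorithm 1**

*Input:* a bound $M$ on the number of uses of any label. Set $x_0=0$, $\alpha=\epsilon/(16L)$, $N=\lceil512K\rceil$ and $\Lambda=1024(J+1)$.

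For each stage $k=0,\dots,N-1$:

1. Set $G=0$ and $\Omega=0$.
2. While $\Omega<\Lambda$:
   - Draw a level $j$ uniformly from $\{0,\dots,J\}$ and query $x_{k[j]}$. Receive the label $i$ and the gradient $g$.
   - If $i$ is new, draw a mark $\mu_i$ uniformly from $\{1,\dots,M\}$.
   - If $j=0$ and this is use number $\mu_i$ of label $i$, add $\lambda\hat g$ to $G$ and $\lambda$ to $\Omega$. Here $(\lambda,\hat g)=((k-p)^{-2},\,g-g'+y_p)$ if label $i$ has a table entry $(p,g')$ with $\nu(p)>\nu(k)$ and $(k-p)^2<B$. Otherwise $(\lambda,\hat g)=(1/B,\,g)$.
   - Store $(k[j],g)$ as the table entry of $i$.
3. Set $y_k=G/\Omega$ and $x_{k+1}=x_k-\alpha y_k/\|y_k\|$, with no step if $y_k=0$.

*Output:* one of $x_0,\dots,x_{N-1}$, chosen uniformly.

Several ingredients come from earlier work. The table is that of SAG, SAGA and EGR, and the normalized step is that of SPIDER [8]. Nested reference points appear in [16], and binary trees of gradient differences in [3, 2]. Those nested and tree-based methods decide for themselves which samples to evaluate twice. Algorithm 1 must work with the repetitions it is given.

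## 3 Convergence Analysis

**Assumptions**

A.1. $F(0)-\inf F\le\Delta$.

A.2. $\mathbb E\|\nabla f(x;\xi)-\nabla f(x';\xi)\|^2\le L^2\|x-x'\|^2$ for all $x,x'$.

A.3. $\mathbb E\nabla f(x;\xi)=\nabla F(x)$ and $\mathbb E\|\nabla f(x;\xi)-\nabla F(x)\|^2\le\sigma^2$ for all $x$.

### 3.1 Some Definitions

A *timeline* is a partition of $\{1,\dots,T\}$ into consecutive windows $W_1,W_2,\dots$, with a *length* $r_k\in\{1,2,4,\dots\}$ assigned to each. One should think of $r_k$ as a distance traveled during $W_k$, in units of $\epsilon/L$. For $t\in W_k$ define

$$\delta_t=\begin{cases}\infty&\text{if $t$ has no previous use},\\ r_k&\text{if its previous use is in }W_k,\\ r_{k'+1}+\dots+r_k&\text{if its previous use is in }W_{k'},\ k'<k,\end{cases}\qquad \omega_t=\frac1{\min\{B,\delta_t^2\}}.\tag{3.1}$$

The weight $\omega_t\le1$ measures the precision supplied by evaluation $t$. Write $\omega(W)=\sum_{t\in W}\omega_t$, and call the timeline *starved* if $\omega(W_k)\le1$ for all $k$. The **range** of the schedule is

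$$D=\min\Big\{\sum_kr_k:\ \text{the timeline is starved}\Big\}.\tag{3.2}$$

It depends only on the labels and on $B$.

**Lemma 1.** *Every timeline satisfies $D\le\sum_kr_k(1+2\omega(W_k))$.*

*Proof.* Cut each window greedily into consecutive pieces of weight at most 1. Two adjacent pieces together weigh more than 1, so there are at most $1+2\omega(W_k)$ pieces. Give each piece the length $r_k$. No $\delta_t$ decreases, so the new timeline is starved. □

### 3.2 Convergence of Algorithm 1

**Lemma 2.** *Fix levels and marks for which Algorithm 1 completes all its stages. Under A.1–A.3, its output $\hat x$ satisfies $\mathbb E\|\nabla F(\hat x)\|\le\epsilon/8$.*

*Proof.* The stage boundaries and the weights $\lambda$ are now deterministic. Each sample contributes to at most one vector $\hat g$. Thus the samples contributing in stage $k$ are independent of each other and of $x_0,\dots,x_k,y_0,\dots,y_{k-1}$.

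Let $e_k=y_k-\nabla F(x_k)$. Each difference $\hat g-\nabla F(x_k)$ is the sum of two terms. The first is conditionally centered, with variance at most $\epsilon^2/\lambda$ by A.2 and A.3. The second is zero or equals $e_p$, where $\nu(p)>\nu(k)$ and hence $p<k$. By orthogonality and convexity,

$$\mathbb E\|e_k\|^2\le\frac{\epsilon^2}{\Lambda}+\max_{p<k,\ \nu(p)>\nu(k)}\mathbb E\|e_p\|^2 ,$$

where an empty maximum is zero. There are $J+1$ levels, so $\mathbb E\|e_k\|\le\epsilon/32$.

Since $\nabla F$ is $L$-Lipschitz,

$$F(x_{k+1})\le F(x_k)-\alpha\|\nabla F(x_k)\|+2\alpha\|e_k\|+L\alpha^2/2 .$$

Summing over $k$ gives

$$\mathbb E\|\nabla F(\hat x)\|\le\frac{\Delta}{\alpha N}+2\max_k\mathbb E\|e_k\|+\frac{L\alpha}2,\tag{3.3}$$

which is at most $\epsilon/8$. □

The next lemma shows that if the algorithm runs out of data, its own stages certify that the range is small.

**Lemma 3.** *With probability at least $7/8$ over the levels and marks, either Algorithm 1 completes all its stages, or $D\le CM(K+\sqrt B)\log^5(2BT)$.*

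*Proof.* Call a time *good* if it is the marked use of its label and has level 0. For $0\le j<J$, call it *$j$-good* if, in addition, its previous use had level $j+1$.

Let $S$ be an interval of times, in which we count the good times. Alternatively, let $S$ consist of those times in an interval whose previous use is no earlier than a given time, and count the $j$-good times. There are at most $(J+1)T^3$ such counts. Each is a sum of independent Bernoulli variables, one per label, with mean at least $|S|/(M(J+1)^2)$. By the Chernoff and union bounds, with probability at least $7/8$ they all satisfy

$$|S|\le M(J+1)^2\big(2\cdot\text{count}+8\ln(8(J+1)T^3)\big).\tag{3.4}$$

Suppose (3.4) holds and the schedule ends before the algorithm does. Take the stages, including any unfinished one, as windows, with lengths $r_k=2^{\nu(k)}$. In each stage the weights $\lambda$ sum to at most $\Lambda+1$. Since $\lambda\ge1/B$, the window $W_k$ has at most $B(\Lambda+1)$ good times.

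For $\nu(k)\le j<J$, the set $S_j=\{t\in W_k:\delta_t\le2^j\}$ is of the second kind above. Let $t\in S_j$ be $j$-good, with previous use in stage $k'$. Its table entry has $p=k'[j+1]$. Hence $\nu(p)>\nu(k)$ and $k-p\le\delta_t+2^{j+1}\le3\cdot2^j$, so $\lambda\ge4^{-j}/9$. Thus $S_j$ contains at most $9\cdot4^j(\Lambda+1)$ such times. Grouping the times dyadically by $\delta_t$ and applying (3.4),

$$\omega(W_k)\le\frac{4|W_k|}{B}+4\sum_{j=\nu(k)}^{J-1}4^{-j}|S_j|\le CM\log^4(2BT).$$

Finally $\sum_{k<N}r_k\le2^J+(J+1)N$, and Lemma 1 gives the result. □

Lemmas 2 and 3 and Markov's inequality yield the first half of the characterization.

**Theorem 4.** *Suppose A.1–A.3 hold and no label is used more than $M$ times. There is an absolute constant $C$ such that, if*

$$D\ge CM(K+\sqrt B)\log^5(2BT),$$

*then Algorithm 1 returns a point with $\|\nabla F\|\le\epsilon$ with probability at least $3/4$.*

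## 4 A Matching Lower Bound

The hard objective has a chain of hidden coordinates, called *keys*, of many different lengths. A key is revealed only after the method has estimated a hidden direction in a reusable workspace. The noise in that workspace changes as keys are turned on, so old evaluations lose their ability to cancel it.

Hidden chains under random rotations follow [5], and showing the signal to only a fraction of the samples follows [1]. Gates triggered by correlation with a hidden direction are used in [14].

### 4.1 The Objective

Fix smooth nondecreasing functions on $\mathbb R$ with these properties:

- $\phi=0$ on $(-\infty,1]$ and $\phi=1$ on $[2,\infty)$;
- $\rho\ge0$, $\rho'=1$ on $[-1,1]$, and $\rho'=0$ outside $[-2,2]$;
- $U(0)=0$, $U'=1$ on $(-\infty,-1]\cup[1,2]$, and $U'=0$ on $[-\frac12,\frac12]\cup[3,\infty)$.

The map $\pi_R(x)=(1-\phi(\|x\|/R))x$ is the identity for $\|x\|\le R$ and vanishes for $\|x\|\ge2R$. Its first and second derivatives have norms at most $C$ and $C/R$.

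In this section $J\ge0$ and $P\ge1$ are integers to be chosen. A *key* is a pair $v=(j,m)$ with *scale* $0\le j\le J$, index $m\ge1$ and *position* $|v|=m2^j\le P$. Order the keys by position, and then by scale. Let $v^-$ be the key preceding $v$; its scale is at least $j-1$. Let $m_l(v)$ be the number of keys of scale $l$ that precede $v$. Draw arcs $(j,m+1)\to(j,m)$ and $(j+1,m)\to(j,2m)$. Every arc points to an earlier key.

The variable is $x=(x^0,\dots,x^J,\bar x)$, with every block in $\mathbb R^{d_0}$. The block $\bar x$ carries orthonormal vectors $\kappa_v$, one per key. The workspace $x^j$ carries an orthonormal family consisting of a vector $\theta_v$ for each key of scale $j$, and of vectors $e_{j,l,m,\tau}$ for $j\le l\le J$, $0\le m\le P$ and $1\le\tau\le10T^2$. For $v=(j,m)$ put

$$\zeta_v=\langle\kappa_v,\pi_R(\bar x)\rangle,\quad u_v=2^{-j}\zeta_v,\quad\phi_v=\phi(u_v),\quad q_v=2^{-j}\langle\theta_v,\pi_{R_02^j}(x^j)\rangle .$$

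By convention $\phi_{(j,0)}=1$, $\phi_{(j,m)}=0$ if $m2^j>P$, and $\phi_{v^-}=1$ for the first key. Define

$$\beta_l=\pi_1\Big(\big(\phi_{(l,m)}(1-\phi_{(l,m+1)})\big)_{m=0}^P\Big),\qquad s_v=\phi_{v^-}\prod_{l=j}^J\beta_{l,m_l(v)}.$$

The entries $\beta_{l,m}$ lie in $[0,1]$. Now set

$$
\begin{aligned}
V&=\sum_j\frac{\|x^j\|^2}{2^{j+1}}+\tfrac12\big(\|\bar x\|-R/2\big)_+^2-\sum_{v=(j,m)}2^j\Big[\Gamma U(u_v)+\rho(u_v)\sum_{v'\to v}\phi_{v'}\Big],\\
H_j&=-2^j\sum_{v\text{ of scale }j}s_v\big[3q_v+\phi(q_v)\rho(u_v)\big],\\
E_{j,\tau}&=\sum_{l=j}^J2^{l-j}\sum_m\beta_{l,m}\big\langle e_{j,l,m,\tau},\pi_{2R_02^l}(x^j)\big\rangle .
\end{aligned}
$$

Here $R=C_0(P(J+1)+2^J)$, and $R_0,\Gamma,C_0$ are large absolute constants, chosen in that order.

A sample $\xi$ consists of a uniform type $\tau$, a uniform sign, and bits $z_0,\dots,z_J$ with $\Pr(z_j=1)=4^{-j}$, all independent. Let

$$f(\cdot\,;\xi)=V+\sum_j4^jz_j(H_j\pm E_{j,\tau}),\qquad F=V+\sum_jH_j .\tag{4.1}$$

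**Lemma 5.** *The instance (4.1) satisfies A.1–A.3 with $\Delta=CP(J+1)$, $L=C(J+1)^2$ and $\sigma^2=C(J+1)^24^J$, and $\nabla F$ is $C$-Lipschitz. If $u_v\le\frac12$ for some key $v$, then $\|\nabla F(x)\|>\frac14$.*

*Proof.* The vector $\beta_l$ has norm at most 2, and its first two derivatives are bounded by $C2^{-l}$ and $C4^{-l}$. The vector $(s_v)$ over scale $j$ is obtained by multiplying entries of $\beta_j$ by factors in $[0,1]$. Summing geometric series in the product rule bounds its derivatives by $C2^{-j}$ and $C4^{-j}$. The same bounds hold for the vector of brackets in $H_j$, whose norm is at most $C$ because $\sum q_v^2\le4R_0^2$. Consequently

$$\|\nabla H_j\|\le C,\quad\|\nabla^2H_j\|\le C2^{-j},\quad\|\nabla E_{j,\tau}\|\le C2^{J-j},\quad\|\nabla^2E_{j,\tau}\|\le C(J+1)2^{-j}.$$

The arcs have bounded degree and $R\ge P$, so $\nabla V$ is $C$-Lipschitz. Since $\mathbb E(4^jz_j)^2=4^j$, the claims on smoothness and variance follow. The bound on the gap follows from $\sum_v2^j\le P(J+1)$, from $|H_j|\le CP$, and from the fact that $U$ is bounded above.

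Now suppose $\|\nabla F\|\le\frac14$. Let $\Phi$ be $F$ without the term $\frac12(\|\bar x\|-R/2)_+^2$, viewed as a function of $\zeta$ and the workspaces, and write $\partial_v=\partial/\partial\zeta_v$. A key of scale $l$ enters $H_j$ only if $j\le l+1$, and then with partial derivative at most $C2^{j-l}$. Hence

$$|\partial_v\Phi+\Gamma U'(u_v)|\le C_1\tag{4.2}$$

for an absolute constant $C_1$. Take $\Gamma=C_1+1$.

The contribution of $\Phi$ to the gradient in $\bar x$ is at most $C\sqrt P<R/4$, which forces $\|\bar x\|<R$. Moreover $-\zeta_v\partial_v\Phi\le C2^j$, because $\partial_v\Phi=0$ for $u_v\ge3$ and $\partial_v\Phi=-\Gamma$ for $u_v\le-2$. If $\|\bar x\|>R/2$, the derivative of $F$ along $\bar x/\|\bar x\|$ therefore gives

$$\|\bar x\|-R/2\le\tfrac14+CP(J+1)/R\le\tfrac12 .$$

In all cases $|\partial_v\Phi|\le\frac34$ for every $v$.

By (4.2), each key is then *off* ($|u_v|<1$) or *on* ($u_v>2$). For an off key,

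$$-\partial_v\Phi=\Gamma U'(u_v)+\sum_{v'\to v}\phi_{v'}+s_v\phi(q_v).\tag{4.3}$$

All terms are nonnegative, so no arc leads from an on key to an off key.

Suppose an off key exists, and let $v=(j,m)$ be the first. Every later key of scale $l\ge j$ has a directed path to $v$, and so is off. Thus $\beta_l$ is the unit vector with index $m_l(v)$ for each $l\ge j$. It follows that $s_v=1$ and that $s_{v'}=0$ for the other keys of scale $j$. Hence

$$\nabla_{x^j}F=2^{-j}x^j-\big(3+\phi'(q_v)\rho(u_v)\big)\,\pi'_{R_02^j}(x^j)\,\theta_v .$$

The last term is bounded independently of $R_0$. For large $R_0$ we obtain $\|x^j\|<R_02^j$, so the Jacobian $\pi'$ is the identity and $q_v\ge3-\frac14$. Then (4.3) is at least 1, a contradiction. □

### 4.2 What a Method Can Learn

The following is a form of the usual random rotation argument.

**Lemma 6.** *Let $Z$ be a uniformly random $d_0\times p$ matrix with orthonormal columns. Suppose $x_t\in\mathbb R^{d_0}$ is determined by an independent seed and by $Z^\top x_s,Zc_s$ for $s<t$, and that $c_t\in\mathbb R^p$ is determined by these and $Z^\top x_t$. Let $0<\eta\le1$ and $d_0>2T$. With probability at least $1-4Tp/(\eta^2(d_0-2T))$,*

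$$\operatorname{dist}\big(Z^\top x_t,\operatorname{span}\{c_s:s<t\}\big)\le\eta\|x_t\|\quad\text{for all }t\le T.\tag{4.4}$$

*Proof.* Let $X_t=\operatorname{span}\{x_s,Zc_s:s<t\}$. Let $w_t$ be the normalized component of $x_t$ orthogonal to $X_t$, omitted if it is zero. Given the history, the law of $Z$ is invariant under rotations that fix $X_t$ pointwise. Hence $\mathbb E\|Z^\top w_t\|^2\le p/(d_0-2T)$. By Markov's inequality, with the stated probability the matrix $Q$ with orthonormal columns $w_t$ satisfies $\|Z^\top Q\|\le\eta/2$.

Write $x_t=Qb+Zc$ with $c\in\operatorname{span}\{c_s:s<t\}$. Then $\|x_t\|\ge\|(I-ZZ^\top)Qb\|\ge\|b\|/2$, and $\|Z^\top x_t-c\|=\|Z^\top Qb\|\le\eta\|x_t\|$. □

Choose the orthonormal family of each block independently and uniformly. A sample function depends on a block only through its norm and its inner products with that family. Let $c_t$ be the vector of partial derivatives with respect to these inner products at query $t$. The gradient in the block is then $Zc_t$ plus a multiple of the query.

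Lemma 6 therefore applies to each block, with all other randomness included in the seed and the output counted as query $T+1$. Take $\eta=1/(8R)$ and $d_0$ polynomially large. Then (4.4) holds in all blocks with probability at least $9/10$. With probability at least $19/20$, distinct labels also have distinct types. We work on the intersection of these events.

Initially the first key is *pending*. A pending key $v$ is *opened* by the first query at which $s_v\phi(q_v)>0$, and the next key is pending from the following query on. The *phase* of $v$ is the set of times at which it is pending. We claim that

$$|u_{v'}|\le\tfrac14\quad\text{at every query made before $v'$ is opened, including the opening query.}\tag{4.5}$$

Indeed, suppose $v$ is pending and all earlier $c_s$ vanish on $v$ and on the later keys. Then (4.4) gives $|u_{v'}|\le2R\eta=\frac14$ for these keys, so $U'$, $\phi$ and $\phi'$ vanish at $u_{v'}$. The derivative of $f$ in $\zeta_{v'}$ is thus a multiple of $s_{v'}\phi(q_{v'})$. This is zero for $v'$ after $v$, because of the factor $\phi_{v'^-}$. It is also zero for $v'=v$ unless the query opens $v$. This proves (4.5) by induction.

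Suppose $v=(j,m)$ is opened at time $t^*$, and let $j\le l\le J$. Call a time $t<t^*$ in its phase *$l$-fresh* if its label has no other use that is both before $t^*$ and after the opening of $(l,m_l(v))$. Here $(l,0)$ counts as opened at time 0. Write $z_j(t)$ for the bit $z_j$ of the sample used at time $t$.

**Lemma 7.** *If every $t<t^*$ in the phase of $v$ with $z_j(t)=1$ is $l(t)$-fresh, then the sum of $4^{j-l(t)}$ over these times is at least $1/(144R_0^2)$.*

*Proof.* At time $t^*$ we have $q_v>1$. So $2^{-j}x^j$ has norm below $2R_0$ and inner product above 1 with $\theta_v$. By (4.4), some combination $\sum_{t<t^*}b_tc_t$ in block $j$ has norm at most $2R_0$ and $\theta_v$-component at least $\frac12$.

Let $\gamma_t$ be the absolute value of the $\theta_v$-component of $c_t$. By (4.5), it is zero before the phase. For $t<t^*$ in the phase, $\gamma_t\le3\cdot4^jz_j(t)s_v$, and $\gamma_t=0$ unless $\|x^j\|<2R_02^j$. When $\gamma_t\ne0$, the cutoffs of $x^j$ in $E_{j,\tau}$ are therefore inactive. The component of $c_t$ along $e_{j,l,m_l(v),\tau}$, where $\tau$ is the type of the sample, then has absolute value

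$$4^j2^{l-j}\beta_{l,m_l(v)}\ge2^{l-j}\gamma_t/3 .\tag{4.6}$$

For $l=l(t)$, no other $c_s$ with $s<t^*$ has this component. This holds because types are distinct and, by (4.5), $\beta_{l,m}=0$ until $(l,m)$ has been opened. Hence $\sum_tb_t^2\gamma_t^24^{l(t)-j}\le36R_0^2$, while $\sum_t|b_t|\gamma_t\ge\frac12$. The Cauchy–Schwarz inequality completes the proof. □

**Theorem 8.** *There is an absolute constant $C$ with the following property. Take any schedule, and suppose that $B\ge C$ and*

$$K\ge CD\log^5B .$$

*For every randomized method, even one that knows the schedule in advance, there is an instance satisfying A.1–A.3 on which its output has $\|\nabla F\|>\epsilon$ with probability at least $3/4$. The dimension is polynomial in $T$ and $B$.*

*Proof.* Let $J$ be the largest integer for which 16 times the variance bound of Lemma 5 is at most $B$. We may assume $1\le B/4^J\le C(J+1)^2$.

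Take a starved timeline of total length $D$ and replace each $r_k$ by $\min\{r_k,2^J\}$. This does not change $\omega'_t=1/\min\{4^J,\delta_t^2\}$, so $\omega'(W_k)\le B/4^J$ for all $k$. Set $Y_0=0$, and let $Y_k$ be the larger of $Y_{k-1}+r_k$ and the greatest position opened by the end of $W_k$.

Fix $k$ and write $r_k=2^j$. Let $n_k$ count the keys $v$ of scale $j$ with $|v|>Y_{k-1}+r_k$ that are opened in $W_k$. Then

$$Y_k-Y_{k-1}\le r_k(n_k+2).$$

For such a key $|v^-|>Y_{k-1}$, so its phase lies inside $W_k$. We claim that

$$\sum_{t\text{ in the phase of }v}4^jz_j(t)\,\omega'_t\ge c .\tag{4.7}$$

If some time in the phase has $z_j(t)=1$ and $\delta_t=r_k$, its term equals 1. Otherwise, each time $t$ in the phase with $z_j(t)=1$ is the only use of its label in $W_k$ up to the opening of $v$. Let $l=l(t)$ be the largest integer with $l\le J$ and $2^l\le\delta_t$. If $t$ has a previous use, in $W_{k'}$, then the key $(l,m_l(v))$ has position at least

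$$|v|-2^l>Y_{k-1}+r_k-\delta_t\ge Y_{k'} .$$

That key was therefore opened after the previous use. So the hypothesis of Lemma 7 holds, and (4.7) follows because $4^{-l(t)}\le4\omega'_t$.

Phases are disjoint, so (4.7) bounds the greatest opened position by

$$X=\sum_kr_k\Big(2+C\sum_{t\in W_k}r_k^2\,z_{\log_2r_k}(t)\,\omega'_t\Big).$$

The timeline is deterministic and $\mathbb E[4^jz_j(t)]=1$. Hence $\mathbb EX\le CD(J+1)^2$. Choose $P$ to be the least integer above ten times this bound. With probability at least $1-\frac1{10}-\frac1{20}-\frac1{10}=\frac34$, the last key is never opened. By (4.5) and Lemma 5, the output then has $\|\nabla F\|>\frac14$. Averaging shows that some fixed choice of the orthonormal families achieves this probability.

Finally, replace $f(x;\xi)$ by $4\epsilon hf(x/h;\xi)$, with $h=C\epsilon(J+1)^2/L$. Then A.2 and A.3 hold, the gradient threshold becomes $\epsilon$, and A.1 holds if $K\ge CP(J+1)^3$. This last condition follows from the hypothesis. □

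## 5 Particular Schedules

Let $a_t$ be the time elapsed since the previous use of $t$, with $a_t=\infty$ for a new sample. For an integer $w\ge1$ and a power of two $r$, put

$$p_t(r,w)=\frac1{\min\{B,\ \max\{r,a_t/w\}^2\}} .$$

Roughly, this is the weight (3.1) for a method that spends $w$ evaluations per step.

**Lemma 9.** *(a) For all $r$ and $w$, $\ D\le r+T/w+8r\sum_tp_t(r,w)$.*

*(b) Suppose that, for every $r$, each run of $rw$ consecutive times after time $t_0\ge0$ has $\sum p_t(r,w)>4$. Then $D\ge(T-t_0)/w$.*

*Proof.* (a) Use windows of $rw$ times, each with length $r$. Then $\delta_t\ge\frac12\max\{r,a_t/w\}$, so $\omega_t\le4p_t$. Apply Lemma 1.

(b) Suppose a starved timeline has total length below $(T-t_0)/w$. Let $T_k$ be the last time of $W_k$, with $T_0=0$. Choose $k$ to maximize $T_k-w(r_1+\dots+r_k)$. The maximum exceeds $t_0$, and

$$T_k-T_{k'}\ge w(r_{k'+1}+\dots+r_k)\quad\text{for all }k'<k.$$

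So $W_k$ ends with a run of $r_kw$ times after $t_0$. Each time in this run has $\delta_t\le r_k+a_t/w$, and hence $\omega_t\ge p_t(r_k,w)/4$. Thus $\omega(W_k)>1$, a contradiction. □

Table 1 lists five schedules. The last three alternate between a new sample and an old one. Delayed replay uses only new samples during its first $n$ rounds.

| Schedule | Resampling rule | Evaluations per step, $w_*$ |
|---|---|---|
| Only-add | none | $B$ |
| Occasional repeats | every $q$-th evaluation repeats the one before, $q\ge2$ | $\min\{B,\sqrt{qB}\}$ |
| Delayed replay | the sample added $n$ rounds earlier | $\max\{\sqrt B,\min\{B,n^{2/3}\}\}$ |
| Sliding table | uniform over the latest $n$ samples | $\max\{\sqrt B,\min\{B,\sqrt n\}\}$ |
| Growing table (EGR, $u_k=s_k=1$) | uniform over all samples so far | $\min\{B,\sqrt T\}$ |

*Table 1: The cost of one step of length $\epsilon/L$, up to logarithmic factors.*

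**Corollary 10.** *Let $T\ge B$, and let $T\ge4n$ where $n$ appears. Each schedule in Table 1 has $D=\tilde\Theta(T/w_*)$ and $M=O(\log T)$, with probability at least $0.99$ in the two random cases. Hence, in this regime and for $K\ge\sqrt B\ge C$, the number of evaluations that is necessary and sufficient is $\tilde\Theta(Kw_*)$. For the growing table this equals $\tilde\Theta(\min\{K^2,KB\})$.*

*Proof.* Every schedule has $cT/B\le D\le CT/\sqrt B$. The first bound is Lemma 9(b) with $w=\lceil5B\rceil$, and the second is Lemma 9(a) with $r,w$ of order $\sqrt B$. When $w>4\sqrt B$, the hypothesis of (b) is automatic for $r\ge\sqrt B$, so only smaller $r$ need checking.

*Only-add.* Apply (a) with $r=1$ and $w=\lceil B\rceil$.

*Occasional repeats.* For $r\le\sqrt B$, the mean of $p_t$ over a period is of order $1/B+1/(qr^2)$. Apply (a) with $w$ of order $w_*$ and $r$ of order $\max\{1,\sqrt{B/q}\}$. For $q\le B$, part (b) applies with $w=\lceil C\sqrt{qB}\rceil$, since $r/B+1/(qr)\ge2/\sqrt{qB}$.

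*Delayed replay.* After time $2n$, half of the times have $a_t=2n+1$. Since $p_t(1,w)\le1/B+w^2/n^2$, apply (a) with $r=1$ and $w$ of order $\min\{B,n^{2/3}\}$. A run of $rw$ times after $2n$ has $\sum p_t\ge c\min\{w/r,\,w^3/n^2\}$. So (b) applies with $w=\lceil C\max\{\sqrt B,n^{2/3}\}\rceil$.

*Tables.* The growing table is the case $n=T$. At an even time $t$, each value of $a_t$ has conditional probability at most $1/\min\{n,t/2\}$. Therefore

$$\mathbb E\sum_tp_t(1,w)\le T/B+Tw/n+Cw\log T .$$

Apply Markov's inequality and (a), with $r=1$ and $w=\lfloor\min\{B,\sqrt n\}\rfloor$.

In the other direction, $a_t\le rw$ has conditional probability at least $\min\{1,rw/(2n)\}$ at each even time. Take $w=\lceil C\max\{\sqrt B,\sqrt n\}\log T\rceil$. By the Chernoff and union bounds, with high probability every run of $rw$ times with $r<\sqrt B$ contains more than $4r^2$ such times. Each has $p_t=r^{-2}$, so (b) applies.

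The number of reuses of a label is a sum of independent Bernoulli variables with mean $O(\log T)$, which gives the bound on $M$. The complexity statements follow from Theorems 4 and 8. □

Thus no way of combining gradients from the growing table improves on SG by more than logarithmic factors when $\Delta L\ge\sigma^2$. Discarding old samples improves the rate from $\epsilon^{-4}$ to $\epsilon^{-3}$. The second row also gives an exchange law: when $K\le S\le K\sqrt B$ of the $T$ evaluations are immediate repeats, the requirement is $TS=\tilde\Theta(K^2B)$.

### 5.1 Finite Sums

The sliding table beats delayed replay because random draws occasionally repeat very soon, as in the birthday problem. The same effect appears for the training error $\psi=\frac1n\sum_{i=1}^nf^i$, with $n\ge2$. Here we assume A.1 and A.2 for a uniformly random index, and no variance bound.

**Theorem 11.** *Suppose each query returns one gradient $\nabla f^i$ and its index, where $i$ is uniform and is drawn after the query point is chosen. Then a point with $\mathbb E\|\nabla\psi\|\le\epsilon$ can be found with $O(n\log n+\sqrt n\,K\log^{3/2}n)$ queries in expectation.*

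*Proof.* Let $J=\lceil\log_4n\rceil$ and $b=\lceil\sqrt{n(J+1)}\rceil$, and define $\nu$ as in section 2. Take $N=\lceil36K\rceil$ normalized steps of length $\alpha=\epsilon/(6L)$, and output a random iterate.

If $\nu(k)=J$, query $x_k$ until every index has appeared, and set $y_k=\nabla\psi(x_k)$. Otherwise let $r=2^{\nu(k)}$, $p=k-r$ and $m=rb$. Make $m$ queries at $x_k$ and $m$ at $x_p$, with indices $i_s$ and $i'_{s'}$. Writing $g_i=\nabla f^i(x_k)-\nabla f^i(x_p)$, set

$$y_k=y_p+\frac1{m^2}\sum_{s,s'}n\,\mathbf 1\{i_s=i'_{s'}\}\,g_{i_s}.$$

Each summand has conditional mean $\nabla\psi(x_k)-\nabla\psi(x_p)$. Let $v^2=\frac1n\sum_i\|g_i\|^2\le L^2\alpha^2r^2$. A summand has second moment $nv^2$. Two summands sharing one draw have mean inner product $v^2$, and all other pairs are independent. The increment therefore has variance at most

$$(n/m^2+2/m)\,v^2\le(n/b^2+2r/b)L^2\alpha^2 .$$

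Along the chain leading from $k$ back to an exact gradient, the values of $r$ are distinct powers of two below $2^J\le2b$. Hence $\mathbb E\|y_k-\nabla\psi(x_k)\|^2\le5L^2\alpha^2$, and (3.3) is at most $\epsilon$. The increments cost $O(bJN)$ queries, and the exact gradients cost $O((1+N/\sqrt n)\,n\log n)$ in expectation. □

The draws at $x_p$ can be made while $x_p$ is current and stored until needed. Every gradient is then evaluated at the current iterate, as in SAGA. The order $\sqrt nK$ is optimal for small $\epsilon$ even when the method chooses the indices [8, 12]. For convex sums, an optimal method with one gradient per draw was given in [11].

**Theorem 12.** *Suppose the evaluations come in epochs, each of which visits every index exactly once, in any order. For every randomized method that makes*

$$T\le c\,n^{2/3}K/\log n-n$$

*evaluations, there is a sum of functions with $L$-Lipschitz gradients, satisfying A.1, on which its output has $\|\nabla\psi\|>\epsilon$ with probability at least $3/4$.*

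*Proof.* Use the function $F$ of section 4, with $J$ the least integer such that $8^J>144R_0^2n$. Replace the noise vectors by orthonormal vectors $e_{m,i}$ in workspace 0, with means $\bar e_m=\frac1n\sum_ie_{m,i}$. Set

$$f^i=F+2^J\sum_m\beta_{J,m}\big\langle e_{m,i}-\bar e_m,\ \pi_{2R_02^J}(x^0)\big\rangle .$$

Then $\psi=F$, and each $\nabla f^i$ is $C$-Lipschitz by the estimates in Lemma 5. With probability at least $9/10$, (4.4) and (4.5) hold as before.

Let period $m$ consist of the times after the opening of $(J,m)$, up to and including the opening of $(J,m+1)$. It contains the phases of $2^J$ keys of scale 0. Suppose it lies within one epoch and has at most $n/2$ times. Its indices are then distinct, so for any coefficients $h_t$,

$$\Big\|\sum_th_t(e_{m,i_t}-\bar e_m)\Big\|^2=\sum_th_t^2-\frac1n\Big(\sum_th_t\Big)^2\ge\frac12\sum_th_t^2 .$$

No earlier $c_t$ has a component along the vectors $e_{m,i}$. The proof of Lemma 7, with $j=0$ and $l=J$, therefore applies with the loss of a factor 2. Each of the $2^J$ phases contains at least $4^J/(288R_0^2)$ times. The period then has more than $n/2$ times, a contradiction.

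So every completed period has more than $n/2$ times or crosses an epoch boundary, and at most $3T/n$ periods are completed. With $P=2^J(\lfloor3T/n\rfloor+1)$, the last key is not opened, and Lemma 5 gives $\|\nabla\psi\|>\frac14$ at the output. Rescaling as in Theorem 8 requires only $K\ge CP(J+1)$, which follows from the hypothesis on $T$. □

## 6 Final Remarks

The value of resampling depends on when samples return, as well as on how many return. The range (3.2) measures this, and the same partitions of time govern both the algorithm and the lower bound. The schedule with no resampling, a boundary case of Theorem 8, is the single-query setting raised in [1].

The results have limits. Theorems 4 and 8 differ by logarithmic factors and by the factor $M$, so they do not characterize expected risk when samples are reused polynomially often. They concern schedules chosen independently of the sample values. The instance in Theorem 8 is smooth with constant $L$ in the mean-square sense of A.2, whereas in Theorem 12 every component is. We have not shown that $n^{2/3}$ can be attained in epochs with one gradient per visit. Finally, the constants in Algorithm 1 were chosen for the analysis, and we report no numerical tests.

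## References

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023. arXiv:1912.02365.

[2] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023. arXiv:2206.00846.

[3] H. Asi, V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. *ICML*, 2021.

[4] R. H. Byrd, J. Nocedal, F. Oztoprak, and S. Solntsev. An evolving gradient resampling method for stochastic optimization. Manuscript, 2016.

[5] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020. arXiv:1710.11606.

[6] Q. Chen, W. Wu, H. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.

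[7] A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. *NIPS*, 2014.

[8] C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

[9] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

[10] S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. *SIAM Journal on Optimization*, 2013.

[11] G. Lan and Y. Zhou. Random gradient extrapolation for distributed and stochastic optimization. *SIAM Journal on Optimization*, 2018.

[12] Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: a simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

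[13] N. Le Roux, M. Schmidt, and F. Bach. A stochastic gradient method with an exponential convergence rate for finite training sets. *NIPS*, 2012.

[14] Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

[15] S. J. Reddi, S. Sra, B. Póczos, and A. Smola. Fast incremental method for smooth nonconvex optimization. *IEEE Conference on Decision and Control*, 2016.

[16] D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.
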